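\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\greedy}{\texttt{Greedy3}}
\newcommand{\bucb}{\texttt{BlockUCB}}
\newcommand{\belim}{\texttt{BlockElim}}

\title{The Minimax Complexity of Fixed-Budget Best-Arm Identification\\ with Unknown Heterogeneous Sub-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-budget best-arm identification with $K$ sub-Gaussian arms, each with its own unknown variance proxy $\sigma_i^2$. For every profile of gaps and proxies, we determine the minimax error exponent up to universal constants. When all gaps are at least $\Delta$ and $\sigma_{\max}\ge\Delta$, the budget that is necessary and sufficient for error probability $\delta$ is of order
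\[
\Bigg(\sum_{i=1}^K\frac{\sigma_i^2}{\Delta^2}+K\,\frac{\sigma_{\max}}{\Delta}\sqrt{\log\frac{e\sigma_{\max}}{\Delta}}\Bigg)\log\frac1\delta\,.
\]
The first term is the cost with known proxies, and the second is the cost of finding a best arm that hides its noise. If the average proxy is at least $\Delta^2$, not knowing the proxies costs a factor $\Theta(\sqrt{K\log K})$ in the worst case, against a constant factor for Gaussian rewards. A greedy algorithm with no parameters attains this budget. A second algorithm with no parameters is optimal for all profiles at once, up to logarithmic factors, and has an instance-dependent guarantee for arbitrary light-tailed rewards.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{fixed-budget best-arm identification (BAI)}, an agent spreads $n$ pulls over $K$ arms and then names the arm that it believes has the largest mean \citep{bubeck09,audibert10}. When some arms are much noisier than others, the noisy arms should get more pulls. \citet{lalitha23} formulated this problem for sub-Gaussian arms with variance proxies $\sigma_i^2$ and analyzed two algorithms under Gaussian noise. Let $\Delta$ be the minimum gap. Up to logarithmic factors, their budget is $\sum_i\sigma_i^2/\Delta^2$ for known variances and $K\sigma_{\max}^2/\Delta^2$ for unknown variances. These can differ by a factor of $K$. They left open both non-Gaussian noise and a matching lower bound. We settle these two questions together, by determining how much of the benefit of known noise levels survives when the levels must be learned.

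The following example shows the obstacle. An A/B test compares the revenue per visitor of $K$ offers. All offers earn about the same from almost every visitor, but one of them earns an extra $\Delta/p$ with a small probability $p$. This offer is the best, by a margin of $\Delta$, and also the noisiest, with a proxy $\sigma^2$ of order $\Delta^2/(p^2\log(1/p))$. An agent that is told the proxies knows where to look. Any other agent sees nothing special in this offer until it has tried it about $1/p\approx(\sigma/\Delta)\sqrt{\log(\sigma/\Delta)}$ times. So it must try \emph{every} offer that often. We prove that this is the only additional cost.

The best existing guarantee for unknown variances \citep{balagopalan26} converts a fixed-confidence algorithm into a fixed-budget one, and assumes a known bound on the rewards. This route is closed when no scale is known, because fixed-confidence identification is then impossible (Section~\ref{sec:related}). In particular, our parameter-free algorithms have no valid confidence intervals to work with.

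Our contributions are as follows.
\begin{itemize}
\item For any profile of gaps and proxies, we show that the minimax error exponent is $\Theta(1/H)$, with $H$ given explicitly in \eqref{eq:H} (Theorems~\ref{thm:lower} and~\ref{thm:ucb}).
\item We give an algorithm, \greedy, that has no parameters and is minimax optimal up to a constant factor, at every confidence level, when hardness is measured by the minimum gap (Theorem~\ref{thm:greedy}). It follows that unknown proxies can cost a factor $\Theta(\sqrt{K\log K})$ in a regime where unknown Gaussian variances cost only a constant (Corollary~\ref{cor:price}).
\item We give an algorithm, \belim, that has no parameters and adapts to all gaps and to the tails of each arm (Theorem~\ref{thm:elim}). Its exponent is within a factor $O(\log n)$ of the optimum for every profile. For bounded rewards, it attains the exponent of \citet{balagopalan26}, up to constants, without being told the bound.
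\end{itemize}

Section~\ref{sec:setting} defines the problem. Section~\ref{sec:algorithms} describes the algorithms and Section~\ref{sec:analysis} states the bounds. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusions} concludes. The theorems are proved in the appendices.

\section{Setting}
\label{sec:setting}

We write $[K]=\{1,\dots,K\}$ and $y_+=\max\{y,0\}$. The letters $c$ and $C$ stand for positive universal constants that may change from line to line. We read $e^{-y/0}$ as $0$ for $y>0$.

There are $K\ge2$ arms. The successive pulls of arm $i$ return i.i.d.\ rewards $Y_{i,1},Y_{i,2},\dots$ with mean $\mu_i$, independently across arms. The sample mean and sample variance of the first $N$ rewards are
\[
\hat\mu_{i,N}=\frac1N\sum_{t=1}^NY_{i,t}\,,\qquad \hat v_{i,N}=\frac1N\sum_{t=1}^N(Y_{i,t}-\hat\mu_{i,N})^2\,.
\]
We drop the index $i$ in statements about one arm. An arm has \emph{proxy} $\sigma^2$ if $\E e^{\lambda(Y-\mu)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Unless stated otherwise, the arms are numbered so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and the agent does not know this order. The \emph{gap} of arm $i\ge2$ is $\Delta_i=\mu_1-\mu_i$, and the gap of the best arm is $\Delta_1=\Delta_2=\Delta_{\min}$. After at most $n$ pulls the agent outputs $\hat I$, and it errs if $\hat I$ is not the best arm.

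A \emph{profile} $(d,s)$ consists of numbers $0<d_1=d_2\le\dots\le d_K$ and numbers $s_1,\dots,s_K\ge0$ that are not all zero. The class $\cP(d,s)$ contains the instances with a unique best arm whose arms can be given distinct \emph{labels} in $[K]$ so that the arm labeled $\ell$ has gap at least $d_\ell$ and proxy $s_\ell^2$. The labels are hidden, and the best arm may carry any of them. The \emph{minimax error} $e_n(d,s)$ is the infimum over algorithms of the worst-case error probability on $\cP(d,s)$.

Our bounds involve the function
\[
\phi(x)=\begin{cases}x^2, & 0\le x\le1,\\ x\sqrt{\log(ex)}, & x\ge1.\end{cases}
\]
It is increasing and $\phi(x)/x^2$ is nonincreasing. Hence $\phi(x)\le x^2$, and $\phi(tx)\le t^2\phi(x)$ for $t\ge1$. The \emph{complexity} of a profile is
\begin{equation}
H(d,s)=\sum_{\ell=1}^K\frac{s_\ell^2}{d_\ell^2}+\sum_{\ell=1}^K\phi(x_\ell)\,,\qquad x_\ell=\max_{j\in[K]}\frac{s_j}{\max\{d_j,d_\ell\}}\,.
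\label{eq:H}
\end{equation}
If all $d_\ell$ equal $\Delta$, this is $\sum_\ell s_\ell^2/\Delta^2+K\phi(s_{\max}/\Delta)$.

We use three standard facts. First, a reward with proxy $\sigma^2>0$ satisfies
\begin{equation}
\E\exp\big[(Y-\mu)^2/(4\sigma^2)\big]\le\sqrt2\,.
\label{eq:square}
\end{equation}
This follows by averaging the definition of a proxy over $\lambda\sim\mathcal N(0,1/(2\sigma^2))$. Second, let $\xi_1,\xi_2,\dots$ be i.i.d.\ with $\log\E e^{\lambda\xi_1}\le\psi\le\lambda y$ for some $\lambda\ge0$. Ville's inequality gives, for any real $N_0>0$,
\begin{equation}
\P\Big(\exists N\ge N_0:\ \tfrac1N\textstyle\sum_{t\le N}\xi_t\ge y\Big)\le\exp[-N_0(\lambda y-\psi)]\,.
\label{eq:ville}
\end{equation}
Third, let nonnegative $\xi_1,\dots,\xi_K$ satisfy $\P(\xi_i\ge y)\le e^{-y/\beta_i}$ for all $y>0$, and let $\beta\ge\sum_i\beta_i$. Then
\begin{equation}
\P\Big(\textstyle\sum_i\xi_i\ge y\Big)\le2e^{-y/(2\beta)}\,.
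\label{eq:sum}
\end{equation}
Indeed, $\E e^{\xi_i/(2\beta_i)}\le2$ whenever $\beta_i>0$, so convexity gives $\E e^{\sum_i\xi_i/(2\beta)}\le2$.

\section{Algorithms}
\label{sec:algorithms}

The algorithms rest on an asymmetry. A suboptimal arm that looks too good attracts pulls, and these correct the estimate. A best arm that looks both poor and quiet attracts none. So the noise level of only one arm has to be discovered, although we do not know which arm that is.

\subsection{Three Greedy Rules}

\greedy\ (Algorithm~\ref{alg:greedy}) interleaves three rules. The first explores uniformly. The second is the allocation rule of \citet{lalitha23}, with the plain sample variance. The third pulls the empirically best arm.

\begin{algorithm}[ht]
\caption{\greedy}
\label{alg:greedy}
\begin{algorithmic}[1]
\State \textbf{Input:} Budget $n$
\State Pull each arm once. Let $N_i$ denote the current number of pulls of arm $i$
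\For{round $t=1,\dots,T=\lfloor(n-K)/3\rfloor$}
\State $P_t\gets\arg\min_iN_i$, \quad $Q_t\gets\arg\max_i\hat v_{i,N_i}/N_i$, \quad $L_t\gets\arg\max_i\hat\mu_{i,N_i}$
\State Pull $P_t$, then $Q_t$, then $L_t$
\EndFor
\State \textbf{Output:} The most frequent arm among the \emph{leaders} $L_1,\dots,L_T$
\end{algorithmic}
\end{algorithm}

The sample variance gives no upper bound on the proxy. The next lemma shows that it is nevertheless reliable enough after about $\phi(\sigma/\Delta)$ pulls. Either the true variance is so small that these pulls already locate the mean, or it is so large that these pulls reveal it.

\begin{lemma}
\label{lem:visible}
Fix an arm with proxy $\sigma^2$ and a number $0<\Delta\le\sigma$. Let $\gamma=\phi(\sigma/\Delta)$, or let $\gamma=1$ if the arm is Gaussian. For any integer $m\ge1$ and any $\eta>0$,
\[
\P\big(\exists N\ge m:\ \hat v_N\le\eta N\text{ and }\hat\mu_N\le\mu-\Delta/2\big)\le2\exp\big[-c\min\{m/\gamma,\ \Delta^2/\eta\}\big]\,.
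\]
\end{lemma}

\begin{proof}
Since $\gamma\ge1$, the claim is trivial for $m=1$ when $c\le\log2$. Let $m\ge2$ and put $Z=\mu-Y$, $v=\E Z^2$, $b=\gamma\Delta$, and $w=v+\gamma\Delta^2$. We first show that, for a universal $\kappa\ge1$,
\begin{equation}
\E Z^4\le\kappa\gamma w^2\,,\qquad\log\E e^{\lambda Z}\le\kappa\lambda^2w\quad\text{for }0\le\lambda\le1/b\,.
\label{eq:moments}
\end{equation}
In the Gaussian case, $\kappa=3$ works. Otherwise let $x=\sigma/\Delta$, so that $b=\sigma\sqrt{\log(ex)}\ge\sigma$. The function $u^2e^{u-u^2/8}$ is bounded on $u\ge0$. Hence, on the event $|Z|>4b$,
\[
Z^2e^{|Z|/b}\le C\sigma^2e^{Z^2/(8\sigma^2)}\le C\sigma^2e^{-2b^2/\sigma^2}e^{Z^2/(4\sigma^2)}\le C\Delta^2e^{Z^2/(4\sigma^2)}\,.
\]
By \eqref{eq:square}, $\E[Z^2e^{|Z|/b}]\le e^4v+C\Delta^2\le Cw$. The first part of \eqref{eq:moments} follows from $Z^2\le2b^2e^{|Z|/b}$ and $b^2\le\gamma w$. The second follows from $e^u\le1+u+u^2e^{|u|}/2$.

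Now \eqref{eq:ville} with $\lambda=\Delta/(4\kappa w)\le1/b$ gives, for any $N_0>0$,
\begin{equation}
\P(\exists N\ge N_0:\ \hat\mu_N\le\mu-\Delta/2)\le\exp\big[-N_0\Delta^2/(16\kappa w)\big]\,.
\label{eq:mean}
\end{equation}
If $v\le\gamma\Delta^2$, then $w\le2\gamma\Delta^2$, and \eqref{eq:mean} with $N_0=m$ proves the lemma.

Suppose that $v>\gamma\Delta^2$, so that $w\le2v$. The i.i.d.\ variables $W_j=(Y_{2j}-Y_{2j-1})^2/2$ satisfy
\[
N\hat v_N\ge\sum_{j\le N/2}W_j\,,\qquad\E W_j=v\,,\qquad\E W_j^2=\frac{\E Z^4+3v^2}{2}\le2\E Z^4\le8\kappa\gamma v^2\,.
\]
Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\log\E e^{\lambda(v-W_j)}\le4\kappa\gamma v^2\lambda^2$ for $\lambda\ge0$. Apply \eqref{eq:ville} to $v-W_j$ with $y=v/2$, $\lambda=1/(16\kappa\gamma v)$, and $N_0=\lfloor m/2\rfloor\ge m/3$. Outside an event of probability at most $\exp[-m/(192\kappa\gamma)]$, all $N\ge m$ satisfy
\[
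\hat v_N\ge\frac{\lfloor N/2\rfloor}{N}\cdot\frac v2\ge\frac v6\,.
\]
Then $\hat v_N\le\eta N$ forces $N\ge v/(6\eta)$. For $N_0=v/(6\eta)$, the bound in \eqref{eq:mean} is at most $\exp[-\Delta^2/(192\kappa\eta)]$. Adding the two probabilities proves the lemma.
\end{proof}

\subsection{An Optimistic Index}

To exploit unequal gaps, we use an index that needs no scale parameter. Call an integer \emph{dyadic} if it is a power of two and at least $32$. Take a dyadic count $N$ and a dyadic \emph{level} $a$. Cut the first $N$ rewards of arm $i$ into $r=\min\{a,N\}$ consecutive blocks of equal length, and let
\[
U_{i,N,a}=\text{the average of the $r/32$ largest block means.}
\]
Equivalently, $U_{i,N,a}$ is the largest average reward over unions of blocks that contain $N/32$ rewards. Finer blocks allow more unions. Therefore
\begin{equation}
\hat\mu_{i,N}\le U_{i,N,a}\le U_{i,N,2a}\,.
\label{eq:monotone}
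\end{equation}

Two sample sizes govern this index. Both are defined for any reward distribution with a finite mean. The first is the reciprocal of the two-sided Cram\'er rate,
\[
h(\eps)=\Big(\min_{\pm}\ \sup_{\lambda\ge0}\big\{\lambda\eps-\log\E e^{\pm\lambda(Y-\mu)}\big\}\Big)^{-1}\in[0,\infty]\,,
\]
so that $\P(\pm(\hat\mu_N-\mu)\ge\eps)\le e^{-N/h(\eps)}$. The second is the number of pulls after which the sample mean has a constant chance of not being too low,
\[
\tau(\eps)=\min\big\{m\ge1:\ \P(\hat\mu_N\ge\mu-\eps)\ge1/13\text{ for all }N\ge m\big\}\,.
\]
We set $g(\eps)=\min\{h(\eps),\tau(\eps)\}$, and write $h_i$ and $g_i$ for the functions of arm $i$. All these functions are nonincreasing. The next lemma shows that $g$ can be much smaller than $h$.

\begin{lemma}
\label{lem:sizes}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] If the arm has proxy $\sigma^2$, then $h(\eps)\le2\sigma^2/\eps^2$ and $g(\eps)\le5\phi(\sigma/\eps)$.
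\item[(b)] If the arm has variance $v$ and $|Y-\mu|\le b$, then $h(\eps)\le2v/\eps^2+b/\eps$ and $g(\eps)\le2b/\eps$.
\item[(c)] If $Y-\mu$ is symmetric, then $g(\eps)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $h$ are the usual sub-Gaussian and Bernstein bounds on the Cram\'er rate \citep[Chapter 2]{boucheron13}. Claim (c) is immediate. For the rest we use Theorem 1 of \citet{feige06}: independent nonnegative $\xi_1,\dots,\xi_N$ with means $1$ satisfy $\P(\sum_t\xi_t<N+1)\ge1/13$.

For any $b>0$, let $\rho=\E(Y-\mu-b)_+$ and $\xi_t=(b-\min\{Y_t-\mu,b\})/(b+\rho)$. These variables are nonnegative with mean $1$. If $\sum_t\xi_t<N+1$, then $\hat\mu_N-\mu>-\rho-(b+\rho)/N$. So
\[
\P(\hat\mu_N\ge\mu-2\rho-b/N)\ge1/13\quad\text{for all }N\ge1\,.
\]
In (b), $h(\eps)=0$ if $b<\eps$. Otherwise $\rho=0$ gives $\tau(\eps)\le\lceil b/\eps\rceil\le2b/\eps$.

In (a), let $x=\sigma/\eps$. If $x\le1$, then $h(\eps)\le2\phi(x)$. Otherwise take $b=2\sigma\sqrt{\log(ex)}=2\eps\phi(x)$. Then
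\[
\rho\le\int_b^\infty e^{-u^2/(2\sigma^2)}\,du\le\frac{\sigma^2}{b}(ex)^{-2}\le\frac\eps4\,,
\]
and so $\tau(\eps)\le\lceil2b/\eps\rceil\le5\phi(x)$.
\end{proof}

The index is nearly optimistic after $a\,g(\eps)$ pulls, and accurate after about $a\,h(\eps)$ pulls.

\begin{lemma}
\label{lem:index}
Fix a dyadic level $a$.
\begin{enumerate}
\item[(a)] For any arm, $\eps>0$, and dyadic $N\ge a\,g(\eps)$, we have $\P(U_{N,a}<\mu-\eps)\le e^{-a/80}$.
\item[(b)] Let $\eps_i>0$ satisfy $\sum_ih_i(\eps_i)\le\bar H$, where $0<\bar H<\infty$. There are random $M_i\ge0$ such that
\begin{equation}
\mu_i-\eps_i<\hat\mu_{i,N}\le U_{i,N,a}<\mu_i+\eps_i\quad\text{for all dyadic }N\ge M_i\,,
\label{eq:accurate}
\end{equation}
and $\sum_iM_i\le256a\bar H$ with probability at least $1-2e^{-a/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $g(\eps)=h(\eps)$, the probability is at most $e^{-a}$ by \eqref{eq:monotone}. Otherwise there are $a$ blocks of length $N/a\ge\tau(\eps)$. Each block mean is at least $\mu-\eps$ with probability at least $1/13$, independently of the others. The event requires that this happens for fewer than $a/32$ blocks. By the multiplicative Chernoff bound, its probability is at most $\exp[-(19/32)^2a/26]\le e^{-a/80}$.

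(b) Write $h_i=h_i(\eps_i)$. Let $M_i/2$ be the supremum of the dyadic $N$ at which the inequalities in \eqref{eq:accurate} fail, and let $M_i=0$ if they never fail. The index is a maximum of at most $2^a$ averages of $N/32$ rewards. So a failure at a given $N\ge64ah_i$ has probability at most
\[
e^{-N/h_i}+2^ae^{-N/(32h_i)}\le2e^{-N/(64h_i)}\,.
\]
Summing over dyadic $N$ and using $a\ge32$, we get $\P(M_i/2\ge y)\le e^{-y/(128h_i)}$ for all $y>64ah_i$. Now apply \eqref{eq:sum} to $(M_i/2-64ah_i)_+$ with $\beta=128\bar H$ and $y=64a\bar H$.
\end{proof}

\subsection{Known Profile}

\bucb\ (Algorithm~\ref{alg:ucb}) is given the profile but not the labels. Its purpose is to show that \eqref{eq:H} is the right complexity. To \emph{double} arm $i$ means to pull it $N_i$ more times. The bonus $b(N)$ covers the part of the best arm's mean that may still be hidden after $N$ pulls.

\begin{algorithm}[ht]
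\caption{\bucb}
\label{alg:ucb}
\begin{algorithmic}[1]
\State \textbf{Input:} Budget $n$, profile $(d,s)$
\State $a\gets$ the largest power of two that is at most $\max\{32,\ 2^{-20}n/H(d,s)\}$
\State Define $b(N)=\min\{d_\ell/8:\ \ell\in[K],\ 320\,a\,\phi(x_\ell)\le N\}$, where $\min\emptyset=\infty$
\State Pull each arm $32$ times
\While{$\sum_iN_i<n/2$}
\State Double an arm that maximizes $U_{i,N_i,a}+b(N_i)$
\EndWhile
\State \textbf{Output:} The most pulled arm
\end{algorithmic}
\end{algorithm}

\subsection{Unknown Profile}

Without the profile, we know neither the bonus nor the level. \belim\ (Algorithm~\ref{alg:elim}) replaces the bonus by uniform exploration of a shrinking set of arms, and it searches for the level from above. In each stage it computes a typical mean $q$ and an estimate $\theta$ of the best mean. It then removes the arms whose index is below their midpoint. We will see that a level that is too high never endangers the best arm, and that the right level removes a quarter of the arms. A stage that removes fewer arms therefore shows that the level can be halved.

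\begin{algorithm}[ht]
\caption{\belim}
\label{alg:elim}
\begin{algorithmic}[1]
\State \textbf{Input:} Budget $n$
\State $R\gets\lceil4\log_2n\rceil$, \ $B\gets n/(8R)$, \ $\cA\gets[K]$, \ $a\gets2^{\lfloor\log_2n\rfloor}$
\For{at most $R$ stages, as long as $|\cA|\ge2$}
\State Discard all earlier observations and set $k\gets|\cA|$
\State Pull each arm in $\cA$ exactly $N_0=2^{\lfloor\log_2(B/k)\rfloor}$ times
\State $q\gets$ the $\lfloor k/2\rfloor$-th smallest of $(\hat\mu_{i,N_0})_{i\in\cA}$
\While{$\sum_{i\in\cA}N_i<4B$}
\State Double an arm in $\cA$ that maximizes $U_{i,N_i,a}$
\EndWhile
\State $\theta\gets$ a median of $(\hat\mu_{i,N_i})_{i\in\cA}$ with weights $(N_i)_{i\in\cA}$
\State Remove from $\cA$ all arms with $U_{i,N_0,a}<(q+\theta)/2$
\State \textbf{if} fewer than $k/4$ arms were removed \textbf{then} $a\gets\max\{a/2,32\}$
\EndFor
\State \textbf{Output:} An arm in $\cA$, or any arm if $\cA$ is empty
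\end{algorithmic}
\end{algorithm}

A stage uses fewer than $8B$ pulls, so \belim\ respects the budget.

\section{Analysis}
\label{sec:analysis}

We start with the lower bound and then compare each of the three algorithms to it.

\subsection{Lower Bound}

\begin{theorem}
\label{thm:lower}
For every profile $(d,s)$ and every budget $n$,
\[
e_n(d,s)\ge\frac14\exp\left[-\frac{221\,n}{H(d,s)}\right].
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}. Gaussian instances give the first sum in \eqref{eq:H}. Instances in which the best arm pays a rare large reward give the second.
\end{proof}

The bound applies to algorithms that know the profile. So the second sum is the cost of not knowing \emph{which} arm is noisy. It is not an artifact of the deterministic arms in the proof either. Adding independent $\mathcal N(0,\omega^2)$ noise to all rewards raises each proxy by $\omega^2$, and it cannot help an agent, who could have added that noise itself.

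\subsection{Error Bound of \greedy}

\begin{theorem}
\label{thm:greedy}
Let arm $i$ have proxy $\sigma_i^2$ and let $n\ge4K$. Then \greedy\ satisfies
\[
\P(\hat I\ne1)\le6\exp\left[-\frac{c\,n}{\sum_i\sigma_i^2/\Delta_{\min}^2+K\gamma}\right],\qquad\gamma=\phi\Big(\frac{\sigma_1}{\Delta_{\min}}\Big)\,.
\]
If the best arm is Gaussian, the bound holds with $\gamma=\min\{1,\sigma_1^2/\Delta_{\min}^2\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:greedy}. A wrong leader has three possible causes, and each greedy rule limits the number of rounds in which one of them is present.
\end{proof}

There is no $\log K$ factor in the exponent or in front of it, and only the proxy of the best arm enters $\gamma$. We can now compare known and unknown proxies.

\begin{corollary}
\label{cor:price}
Let all $d_\ell$ equal $\Delta$, and let $V=\sum_\ell s_\ell^2$.
\begin{enumerate}
\item[(a)] Let $s_{\max}\ge\Delta$ and $\delta\le1/8$. The least budget that guarantees error probability at most $\delta$ on $\cP(d,s)$ is
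\[
\Theta\Big(\big(V/\Delta^2+K\phi(s_{\max}/\Delta)\big)\log(1/\delta)\Big)\,.
\]
\item[(b)] Let $V\ge K\Delta^2$ and $\delta\le1/(8K)$. If the labels are revealed, the least budget is $\Theta((V/\Delta^2)\log(1/\delta))$. The same is true if the labels are hidden and all rewards are Gaussian.
\item[(c)] Over the profiles in (b), the largest ratio of the budgets in (a) and (b) is $\Theta(\sqrt{K\log K})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Claim (a) combines Theorems~\ref{thm:lower} and~\ref{thm:greedy}. The condition $n\ge4K$ is absorbed because $H(d,s)\ge K$.

The lower bounds in (b) come from the Gaussian instances in Appendix~\ref{app:lower}, which all have the same labels. With revealed labels, pull the arm labeled $\ell$ exactly $1+\lfloor4s_\ell^2\Delta^{-2}\log(K/\delta)\rfloor$ times and output the empirically best arm. Each suboptimal arm matches or beats the best arm with probability at most $\delta/K$. With hidden labels and Gaussian rewards, use Theorem~\ref{thm:greedy} and $K\gamma\le K\le V/\Delta^2$.

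For (c), let $y=\sqrt V/\Delta\ge\sqrt K$. Then $K\phi(s_{\max}/\Delta)/y^2\le K\phi(y)/y^2\le\phi(\sqrt K)$. For $s=(\sqrt K\Delta,\Delta,\dots,\Delta)$, the left-hand side is at least $\phi(\sqrt K)/2$.
\end{proof}

For this last profile, the known-variance complexity $\sum_i\sigma_i^2/\Delta^2$ is of order $K$, and $K\sigma_{\max}^2/\Delta^2$ equals $K^2$. The true complexity with unknown proxies is of order $K^{3/2}\sqrt{\log K}$.

\subsection{Error Bound of \bucb}

\begin{theorem}
\label{thm:ucb}
For every profile $(d,s)$, every $n\ge256K$, and every instance in $\cP(d,s)$, \bucb\ errs with probability at most
\[
(\log_2n)\exp\left[-\frac{c\,n}{H(d,s)}\right].
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ucb}. The bonus keeps the score of the best arm from falling more than $\Delta_{\min}/8$ below its mean, whichever label it carries.
\end{proof}

Together with Theorem~\ref{thm:lower}, this determines the minimax exponent of every profile:
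\[
\frac{c}{H(d,s)}\le\liminf_{n\to\infty}\frac{-\log e_n(d,s)}{n}\le\limsup_{n\to\infty}\frac{-\log e_n(d,s)}{n}\le\frac{221}{H(d,s)}\,.
\]

\subsection{Error Bound of \belim}

Our last bound does not assume sub-Gaussian rewards.

\begin{theorem}
\label{thm:elim}
Consider any instance with finite means and a unique best arm, and let
\[
H_*=\sum_{i=1}^Kh_i(\Delta_i/8)+\sum_{i=1}^Kg_1(\Delta_i/8)\,.
\]
If $n\ge256K\lceil4\log_2n\rceil$, then \belim\ satisfies
\[
\P(\hat I\ne1)\le5(\log_2n)^2\exp\left[-\frac{c\,n}{H_*\log_2n}\right].
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:elim}. Every stage either shrinks $\cA$ by a constant factor or halves the level. The two logarithms therefore add instead of multiplying.
\end{proof}

Lemma~\ref{lem:sizes} gives the following bounds on $H_*$, up to universal constants. The algorithm is not told which case applies.
\begin{center}
\begin{tabular}{ll}
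\toprule
Rewards & Bound on $H_*$\\
\midrule
Proxies $\sigma_i^2$ & $\sum_i\sigma_i^2/\Delta_i^2+\sum_i\phi(\sigma_1/\Delta_i)$\\[2pt]
Proxies $\sigma_i^2$, symmetric best arm & $\sum_i\sigma_i^2/\Delta_i^2+K$\\[2pt]
Variances $v_i$ and $|Y_{i,t}-\mu_i|\le b_i$ & $\sum_iv_i/\Delta_i^2+\sum_i(b_i+b_1)/\Delta_i$\\
\bottomrule
\end{tabular}
\end{center}
Suppose that the instance lies in $\cP(d,s)$ and its best arm has label $j$. Then the arm labeled $\ell$ has gap at least $\max\{d_j,d_\ell\}$, and the first row gives $H_*\le C\,H(d,s)$. So the exponent of \belim\ is within $O(\log n)$ of the optimum for all profiles simultaneously. Some loss is unavoidable. Even for Bernoulli arms with comparable variances, an agent that is not told the complexity loses a factor of order $\log K$ \citep{carpentier16}.

\section{Related Work}
\label{sec:related}

Variance-adaptive fixed-budget BAI was studied by \citet{gabillon11}, \citet{faella20}, and \citet{lalitha23}. The first two analyses assume bounded rewards. The third extends sequential halving \citep{karnin13} and assumes Gaussian rewards. Unknown Gaussian variances were also studied by \citet{jourdan23} at fixed confidence, and by \citet{kato23} for two arms with a small gap.

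The closest results are those of \citet{lu21} and \citet{balagopalan26}. For rewards in $[0,1]$ with variances $v_i$, \citet{lu21} showed that the fixed-confidence complexity is $A=\sum_i(v_i/\Delta_i^2+1/\Delta_i)$, up to doubly logarithmic factors. Their term $1/\Delta_i$ is the known-range counterpart of our term $\phi(\sigma_1/\Delta_i)$. \citet{balagopalan26} turned this into a fixed-budget exponent of order $n/(A\log n)$ by a general reduction. The decreasing levels in \belim\ follow their schedule of confidence levels. Theorem~\ref{thm:elim} recovers their exponent, with a larger prefactor. It needs no known range, replaces the common range by $b_i+b_1$, and covers unbounded rewards.

The reduction cannot be used without a known scale, by the argument of \citet{bahadur56}. Moving mass $p$ of a suboptimal arm to a large enough value makes that arm the best and keeps it sub-Gaussian. It changes the law of the first $t$ observations by at most $pt$ in total variation. Letting $p\to0$ shows that an algorithm with error probability at most $\delta$ on all sub-Gaussian instances stops with the right answer with probability at most $\delta$.

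\citet{barrier23} analyze successive rejects through Cram\'er rates, and \citet{kagrecha22} design fixed-budget algorithms that need no moment bounds. Their elimination rules sample all surviving arms equally, whatever their noise. Limits on adapting to unknown gaps are due to \citet{carpentier16}, \citet{degenne23}, and \citet{goldberger26}. Our lower bound uses the one-arm alternatives common in this line of work. Hiding part of a mean in a rare reward is also a familiar device. It underlies results on adaptation to an unknown range or unknown moments in regret minimization \citep{hadiji23,genalti26,do26}. In that setting, \citet{lattimore17} showed that a kurtosis bound can replace a known scale.

Several algorithmic ingredients are borrowed. Forced exploration combined with the rule $\arg\max_i\hat v_i/N_i$ goes back to \citet{antos10}. \citet{li25} analyze greedy selection through boundary-crossing times. \bucb\ follows the template of UCB-E \citep{audibert10}. \citet{cassel25} obtain optimism from the anti-concentration of batch means, and use it for variance-dependent regret. To our knowledge, the complexity \eqref{eq:H}, its matching bounds, and the resulting separation between Gaussian and sub-Gaussian noise are new.

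\section{Conclusions}
\label{sec:conclusions}

We determined, up to universal constants, the minimax error exponent of fixed-budget BAI with unknown heterogeneous sub-Gaussian noise. The complexity is the known-variance complexity plus a search cost, which is paid on every arm and is set by the tail of the best arm. The search cost is at most a constant per arm for Gaussian noise. In general it can exceed the known-variance complexity by a factor that is polynomial in $K$.

Our results have three limitations. First, the constants are not optimized and we report no experiments. The two block algorithms are designed for analysis, while \greedy\ contains no constants to tune. Second, for unequal gaps, our constant-factor bound uses the profile, and our parameter-free bound loses a factor $\log n$ in the exponent. Third, Theorem~\ref{thm:elim} is vacuous for heavy-tailed rewards, for which $H_*=\infty$.

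\appendix

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We first construct the arm that hides its noise.

\begin{lemma}
\label{lem:rare}
For any $\eps,\sigma>0$ there is $p\in(0,1)$ such that $(\eps/p)\,\mathrm{Ber}(p)$ has proxy $\sigma^2$ and
\[
\log\frac1{1-p}\le\frac{12}{\phi(\sigma/\eps)}\,.
\]
\end{lemma}

\begin{proof}
Let $p\ne1/2$ and $r=\min\{p,1-p\}$. The Kearns--Saul inequality \citep{kearns98,berend13} states that $\mathrm{Ber}(p)$ has proxy $(1-2r)/(2\log\frac{1-r}{r})$. This is at most $1/(2\log\frac1r)$, because $\log\frac1{1-r}\le2r\log2\le2r\log\frac1r$. So, with $x=\sigma/\eps$, the proxy condition holds whenever $2p^2\log(1/r)\ge x^{-2}$.

If $x\le4$, take $p=1-e^{-12/x^2}>1/2$. Then $2p^2\log(1/r)\ge6/x^2$ and $\log\frac1{1-p}=12/x^2\le12/\phi(x)$.

If $x>4$, take $p=2/\phi(x)<1/2$. Since $1/p\ge x/2\ge\sqrt x$,
\[
2p^2\log\frac1p\ge\frac{4\log x}{x^2\log(ex)}\ge\frac1{x^2}\,,\qquad\log\frac1{1-p}\le2p=\frac4{\phi(x)}\,.\qedhere
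\]
\end{proof}

Next we recall the change-of-measure argument. Take a base instance in $\cP(d,s)$ with best arm $1$. Suppose that, for each $\ell$ in a nonempty set, there is an alternative in $\cP(d,s)$ that differs from the base only in arm $\ell$ and whose best arm is not $1$. Suppose also that the two laws of arm $\ell$ satisfy $\mathrm{KL}(\text{base}\,\|\,\text{alternative})\le1/\beta_\ell$, and let $\beta=\sum_\ell\beta_\ell$. For any algorithm, some such $\ell$ is pulled at most $n\beta_\ell/\beta$ times in expectation under the base. The divergence decomposition and the Bretagnolle--Huber inequality \citep[Lemma 15.1 and Theorem 14.2]{lattimore20} give $\P_{\rm base}(\hat I\ne1)+\P_\ell(\hat I=1)\ge\frac12e^{-n/\beta}$. Hence
\begin{equation}
e_n(d,s)\ge\tfrac14e^{-n/\beta}\,.
\label{eq:change}
\end{equation}

We apply this twice. Let $H'$ and $H''$ be the first and second sums in \eqref{eq:H}. In both base instances, arm $\ell$ has label $\ell$ and mean $m_\ell$, where
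\[
m_1=0\,,\qquad m_2=-d_2\,,\qquad m_\ell=-2d_\ell\quad\text{for }\ell\ge3\,.
\]
These means meet the gap constraints. We use the following observation. If the mean of one arm $\ell\ge2$ is raised to some $D\ge d_\ell$, then that arm becomes the best and has gap $D$, and every other arm $i$ has gap at least $\max\{D,d_i\}$.

\emph{Gaussian instances.} In the base, arm $\ell$ has law $\mathcal N(m_\ell,s_\ell^2)$. Consider any $\ell$ with $s_\ell>0$. If $\ell\ge2$, the alternative raises the mean of arm $\ell$ to $d_\ell$. If $\ell=1$, it lowers that mean to $-2d_1$. In the latter case arm $2$ is the best, arms $1$ and $2$ have gap $d_1$, and arm $i\ge3$ has gap $2d_i-d_2\ge d_i$. All alternatives lie in $\cP(d,s)$ with unchanged labels. The mean moves by at most $3d_\ell$, so we can take $\beta_\ell=2s_\ell^2/(9d_\ell^2)$. Thus \eqref{eq:change} holds with $\beta=2H'/9$.

\emph{Instances with a rare reward.} In the base, arm $\ell$ always pays $m_\ell$. For $\ell\ge2$, let $j$ attain the maximum that defines $x_\ell$. Put $D=\max\{d_j,d_\ell\}$ and $\eps=D-m_\ell\le3D$, and take $p$ from Lemma~\ref{lem:rare} with $\sigma=s_j$. In the alternative, arm $\ell$ pays $m_\ell+(\eps/p)\,\mathrm{Ber}(p)$. It has mean $D$ and proxy $s_j^2$, and all other arms are deterministic. By the observation above, this instance lies in $\cP(d,s)$ once labels $j$ and $\ell$ are exchanged. The divergence is
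\[
\log\frac1{1-p}\le\frac{12}{\phi(x_\ell/3)}\le\frac{108}{\phi(x_\ell)}\,.
\]
Since $x_1=x_2$, we have $\sum_{\ell\ge2}\phi(x_\ell)\ge H''/2$. Thus \eqref{eq:change} holds with $\beta=H''/216$.

The theorem follows from $\max\{2H'/9,\ H''/216\}\ge(H'+H'')/221$. \qed

\section{Proof of Theorem \ref{thm:greedy}}
\label{app:greedy}

Write $\Delta=\Delta_{\min}$ and $V=\sum_i\sigma_i^2$. If $V=0$, the leader is always arm $1$, so assume that $V>0$. The condition $n\ge4K$ gives $T\ge n/6$. Set
\[
m=\lceil T/(8K)\rceil\,,\qquad\eta=64V/T\,.
\]
We count three types of rounds, each defined by the state at the start of the round.

\emph{Type 1: some arm has fewer than $m$ pulls.} Then $P_t$ is such an arm, and it is pulled. So there are at most $K(m-1)<T/8$ rounds of this type.

\emph{Type 2: the leader $i$ has $\hat\mu_{i,N_i}\ge\mu_i+\Delta/2$.} The leader is pulled, so no pair $(i,N_i)$ occurs in two such rounds. Their number is thus at most $\sum_iF_i$, where
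\[
F_i=\big|\{N\ge1:\ \hat\mu_{i,N}\ge\mu_i+\Delta/2\}\big|\,.
\]
If $F_i\ge y$, this set contains some $N\ge y$. So \eqref{eq:ville} gives $\P(F_i\ge y)\le\exp[-y\Delta^2/(8\sigma_i^2)]$. By \eqref{eq:sum},
\begin{equation}
\P\Big(\textstyle\sum_iF_i\ge T/8\Big)\le2\exp\big[-T\Delta^2/(128V)\big]\,.
\label{eq:type2}
\end{equation}

\emph{Type 3: some arm has $\hat v_{i,N_i}>\eta N_i$.} Then $Q_t$ is such an arm, and it is pulled. The number of these rounds is at most $\sum_iG_i$, where
\[
G_i=\big|\{N\ge1:\ \hat v_{i,N}>\eta N\}\big|\,.
\]
If $\sigma_i=0$, then $G_i=0$. Otherwise, $G_i\ge y$ implies that $\frac1N\sum_{t\le N}(Y_{i,t}-\mu_i)^2\ge\hat v_{i,N}>\eta y$ for some $N\ge y$. For $y\ge4\sigma_i^2/\eta$, \eqref{eq:square} and \eqref{eq:ville} with $\lambda=1/(4\sigma_i^2)$ give
\[
\P(G_i\ge y)\le\exp\Big[-y\Big(\frac{\eta y}{4\sigma_i^2}-\frac12\Big)\Big]\le\exp\Big[-\frac{\eta y^2}{8\sigma_i^2}\Big]\,.
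\]
Let $G_i'=(G_i-4\sigma_i^2/\eta)_+$. Then \eqref{eq:sum} applies to the variables $(G_i')^2$ with $\beta=8V/\eta=T/8$. Moreover, $\sum_iG_i\le T/16+(K\sum_i(G_i')^2)^{1/2}$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}
\P\Big(\textstyle\sum_iG_i\ge T/8\Big)\le\P\Big(\textstyle\sum_i(G_i')^2\ge T^2/(256K)\Big)\le2\exp[-T/(64K)]\,.
\label{eq:type3}
\end{equation}

Consider a round that is not of type 2 and in which $\hat\mu_{1,N_1}>\mu_1-\Delta/2$. Its leader is arm $1$, because a leader $i\ne1$ would have $\hat\mu_{i,N_i}>\mu_1-\Delta/2\ge\mu_i+\Delta/2$. It remains to show that more than half of the rounds are like this.

Suppose that $\sigma_1\ge\Delta$, so that $\gamma\ge1$. Exclude the events in \eqref{eq:type2} and \eqref{eq:type3}, and the event in Lemma~\ref{lem:visible} for arm $1$. Then more than $5T/8$ rounds have none of the three types. In each of them $N_1\ge m$ and $\hat v_{1,N_1}\le\eta N_1$, and so $\hat\mu_{1,N_1}>\mu_1-\Delta/2$. Hence $\hat I=1$. The excluded events have total probability at most
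\[
6\exp\big[-c\,T\min\{\Delta^2/V,\ 1/(K\gamma)\}\big]\,.
\]

Suppose that $\sigma_1<\Delta$, so that $\gamma=\sigma_1^2/\Delta^2$. By \eqref{eq:ville}, $\hat\mu_{1,N}>\mu_1-\Delta/2$ for all $N\ge m$, except with probability $e^{-m/(8\gamma)}$. Exclude this exception and the event in \eqref{eq:type2}. Then arm $1$ leads in every round that is not of type 1 or 2, and there are more than $3T/4$ such rounds. The same bound follows.

In both cases, $T\ge n/6$ gives the theorem. \qed

\section{Proof of Theorem \ref{thm:ucb}}
\label{app:ucb}

Write $H=H(d,s)$. If $2^{-20}n/H<32$, the bound exceeds $1$ for small enough $c$. So assume that $2^{-21}n/H<a\le2^{-20}n/H$. In this proof we number the arms by their labels. Let $j$ be the best arm, so that $d_j\le\Delta_{\min}$. Put $m_\ell=320a\phi(x_\ell)$, and call $U_{i,N,a}+b(N)$ the \emph{score} of arm $i$ at count $N$.

Take a dyadic $N\le n$ with $b(N)<\infty$, and choose $\ell$ with $b(N)=d_\ell/8$ and $m_\ell\le N$. Let $\eps=\max\{d_j,d_\ell\}/8$. By Lemma~\ref{lem:sizes}(a), $a\,g_j(\eps)\le5a\phi(8x_\ell)\le m_\ell\le N$. By Lemma~\ref{lem:index}(a), except with probability $e^{-a/80}$,
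\begin{equation}
U_{j,N,a}+b(N)\ge\mu_j-\eps+d_\ell/8\ge\mu_j-\Delta_{\min}/8\,.
\label{eq:score}
\end{equation}
This lower bound on the score is trivial when $b(N)=\infty$.

Next apply Lemma~\ref{lem:index}(b) with $\eps_\ell=\Delta_\ell/8$. By Lemma~\ref{lem:sizes}(a), we can take $\bar H=128H$. There are at most $\log_2n-4$ dyadic $N\le n$. So, with probability at least $1-(\log_2n)e^{-a/80}$, the bound \eqref{eq:score} holds for all of them and $\sum_\ell M_\ell\le2^{15}aH$.

On this event, an arm $\ell\ne j$ with $N_\ell\ge\max\{m_\ell,M_\ell\}$ has a score below
\[
\mu_\ell+\Delta_\ell/8+d_\ell/8\le\mu_j-3\Delta_\ell/4<\mu_j-\Delta_{\min}/8\,,
\]
so it is not doubled again. Its final count is thus at most $32+2m_\ell+2M_\ell$. In total, the suboptimal arms receive at most
\[
32K+(640+2^{16})\,aH<n/8+n/8
\]
pulls. The algorithm makes at least $n/2$ and fewer than $n$ pulls. Hence arm $j$ receives more than $n/4$ pulls and is the output. \qed

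\section{Proof of Theorem \ref{thm:elim}}
\label{app:elim}

The claim is trivial if $H_*=\infty$. The proof below works for any positive upper bound on $H_*$, so we may assume that $H_*>0$. If $2^{-13}B/H_*<32$, the bound exceeds $1$ for small enough $c$. Otherwise, let $a_*$ be the largest dyadic integer that is at most $2^{-13}B/H_*$.

The condition on $n$ gives $B\ge32K$. So all counts at which an index is evaluated are dyadic, and they are at most the initial level $a_0=2^{\lfloor\log_2n\rfloor}$. Let $\bar a=\min\{a_*,a_0\}$. For these counts, $U_{i,N,\bar a}=U_{i,N,a_*}$.

\emph{The good event.} Condition on the history before a stage. The stage has $k\ge2$ active arms and uses fresh reward sequences. Let $j=\lceil k/4\rceil$ and $D=\Delta_j$, where the index refers to the order of all $K$ arms. Since $g_1$ is nonincreasing, $j\,g_1(D/8)\le H_*$. Therefore
\[
a_*\,g_1(D/8)\le4a_*H_*/k\le B/(2k)<N_0\,.
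\]
Apply Lemma~\ref{lem:index} at level $a_*$, with $\eps=D/8$ in (a) and $\eps_i=\Delta_i/8$ in (b). With conditional probability at least $1-(\log_2n)e^{-a_*/80}$, there are $M_i\ge0$ with $\sum_iM_i\le B/32$ such that, for dyadic $N\le n$,
\begin{align}
U_{1,N,a_*}&\ge\mu_1-D/8&&\text{if }N\ge N_0\,,\label{eq:good1}\\
\mu_i-\Delta_i/8<\hat\mu_{i,N}\le U_{i,N,a_*}&<\mu_i+\Delta_i/8&&\text{if }N\ge M_i\,.\label{eq:good2}
\end{align}
In this case we call the stage \emph{good}.

\begin{lemma}
\label{lem:stage}
Consider a good stage that starts with $1\in\cA$ and $a\ge\bar a$. Then arm $1$ is not removed. If $a=\bar a$, at least $k/4$ arms are removed.
\end{lemma}

\begin{proof}
Call an active arm \emph{slow} if $M_i>N_0$. Since $N_0>B/(2k)$, fewer than $k/16$ arms are slow. Call an active arm \emph{settled} if its final count satisfies $N_i\ge M_i$. The unsettled arms have total weight at most $B/32$. By the definition of $\theta$, the arms with $\hat\mu_{i,N_i}\ge\theta$ have total weight at least $2B$, and so do the arms with $\hat\mu_{i,N_i}\le\theta$.

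We first bound $q$ and $\theta$ from above. At least $k/2+1$ active arms have $\hat\mu_{i,N_0}\ge q$. At most $k/4+1$ of them have $i<\max\{j,2\}$, and fewer than $k/16$ are slow. So one of them is suboptimal, is not slow, and has $\Delta_i\ge D$. By \eqref{eq:good2},
\begin{equation}
q<\mu_1-\tfrac78\Delta_i\le\mu_1-\tfrac78D\,.
\label{eq:q}
\end{equation}
Some settled arm $i$ has $\hat\mu_{i,N_i}\ge\theta$. Since $\Delta_1\le D$, this gives $\theta<\mu_i+\Delta_i/8\le\mu_1+D/8$. By \eqref{eq:good1} and \eqref{eq:monotone},
\[
(q+\theta)/2<\mu_1-\tfrac38D<U_{1,N_0,\bar a}\le U_{1,N_0,a}\,.
\]
So arm $1$ is not removed.

Now let $a=\bar a$. We bound $\theta$ from below. Call an active arm $i\ne1$ \emph{far} if $\Delta_i\ge D/7$. Once a far arm has at least $M_i$ pulls, its index is below $\mu_1-\frac78\Delta_i\le\mu_1-D/8$. By \eqref{eq:good1}, it is then never doubled. So every arm that is far or unsettled ends with $N_i\le N_0+2M_i$. These arms have total weight at most $B+B/16<2B$. Hence some settled arm $i$ that is not far has $\hat\mu_{i,N_i}\le\theta$. If $i=1$, then $\theta>\mu_1-D/8$. Otherwise $\theta>\mu_1-\frac98\Delta_i>\mu_1-\frac9{56}D$. In both cases,
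\begin{equation}
\theta>\mu_1-D/6\,.
\label{eq:theta}
\end{equation}

Finally, at least $\lfloor k/2\rfloor-k/16\ge k/3-k/16>k/4$ active arms are not slow and have $\hat\mu_{i,N_0}\le q$. Let $i$ be one of them. By \eqref{eq:good2} and \eqref{eq:q}, $i\ne1$. So \eqref{eq:good2} gives $q>\mu_1-\frac98\Delta_i$, and then \eqref{eq:q} gives $D<\frac97\Delta_i$. With \eqref{eq:theta},
\[
\frac{q+\theta}{2}>\mu_1-\Big(\frac9{16}+\frac3{28}\Big)\Delta_i>\mu_1-\frac78\Delta_i>U_{i,N_0,a}\,.
\]
So arm $i$ is removed.
\end{proof}

Suppose that all executed stages are good. By Lemma~\ref{lem:stage} and induction, arm $1$ stays active and the level never drops below $\bar a$. Each stage either removes at least a quarter of the active arms, or has $a>\bar a$ and halves the level. There are at most $\log_{4/3}K<2.5\log_2n$ stages of the first kind and at most $\log_2n$ of the second. This is fewer than $R$ in total, so the algorithm ends with $\cA=\{1\}$. A union bound over the stages gives
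\[
\P(\hat I\ne1)\le R\,(\log_2n)\,e^{-a_*/80}\,.
\]
The theorem follows from $R\le5\log_2n$ and $a_*>2^{-17}n/(RH_*)$. \qed

\end{document}
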